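# CONVERGENCE AND DIVERGENCE OF AN ADJOINT-FREE ROBIN-ROBIN METHOD FOR AN ELLIPTIC BOUNDARY CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robin-Robin gradient method of Hou and Lee for the Neumann control of $-\mathrm{div}(A\nabla u)+\mathbf b\cdot\nabla u+cu=f$ in a planar domain computes its multipliers with the state solver in place of the adjoint solver. The effect of this substitution is determined. For smooth coefficients with Péclet number below one, the method converges with a small step for every decomposition and all parameters if and only if $A^{-1}\mathbf b$ is a gradient. It then minimizes a reweighted functional. For any other drift, however weak, there are a long interface and parameters for which it diverges with every step size. On a fixed decomposition with square integrable fluxes, a weak Lipschitz drift is shown to preserve convergence for all small penalty and regularization parameters. Sharp thresholds are found for the interface iteration alone, and for the whole domain iteration with an incompressible drift tangent to the boundary. The finite element version and examples are also treated.

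**Key Words.** Nonoverlapping domain decomposition, boundary control, mismatched adjoint, convection-diffusion equation, nodal set.

2020 *Mathematics Subject Classification.* 65N55, 65K10, 49M41, 35J25.

## 1. Introduction

Optimization based domain decomposition treats the interface data as controls and penalizes the mismatch between subdomains [9, 10]. Hou and Lee [12] combined this idea with the Robin transmission conditions of Lions [15] to solve a Neumann control problem for a general second order equation. Their gradient method calls the same subdomain solver for the states and for the multipliers. When the drift $\mathbf b$ is nonzero, its search direction need not be the gradient, because the passage from (2.28)–(2.29) to (2.30) in [12] uses the symmetry of the bilinear form. Transposing the form repairs this, but requires an adjoint solver. We ask for which drifts the method converges as it stands, and what it then computes.

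Iterations with a mismatched adjoint are well known in tomography. Their convergence is decided by the real parts of certain eigenvalues [5, 20], and it can be enforced by a regularization that dominates the mismatch [4, 18]. Here such a norm comparison asks that $\sigma\min(\beta,\delta)$ exceed a multiple of $\|\mathbf b\|_\infty^2$, where $\beta$ and $\delta$ weight the boundary and interface controls and $1/\sigma$ weights the penalty. The convergence proof in [12] likewise needs $\delta\sigma>2$. Both conditions exclude the limit $\delta,\sigma\to0$ for which the decomposition is designed. Recent adjoint-free algorithms [3, 7, 11] concern operator recovery and general linear algebra. We know of no earlier analysis of this iteration in the presence of drift.

Our main result is that, for smooth coefficients with Péclet number below one, the method converges for all decompositions and parameters exactly when $A^{-1}\mathbf b$ is a gradient. In particular, no smallness condition on the drift suffices for all interfaces. The reason is geometric. If two nodal lines of a state cross at a point where $\mathrm{curl}(A^{-1}\mathbf b)\ne0$, then no nonzero adjoint solution has the same signs as that state. A separation argument turns this fact into an unstable interface.

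Section 2.1 sets up the iteration, and Section 2.2 treats gradient drifts. Section 2.3 gives convergence thresholds for the two halves of the method. In Section 2.4 we eliminate the interface controls and prove convergence for weak drifts on a fixed decomposition. Section 2.5 contains the nodal argument, and Section 2.6 proves divergence and the characterization. Section 3 passes to finite elements. The examples of Section 4 show, among other things, that the thresholds are sharp.

## 2. The gradient method with drift

**2.1. The model problem.** Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with boundary $\Gamma$. The coefficients are real and bounded, $A$ is symmetric and uniformly positive definite, and $c_0=\operatorname{ess\,inf}c>0$. We complexify all spaces and write $[u,v]_{\mathcal D}=\int_{\mathcal D}u\bar v$ and

$$a[u,v]=\int_\Omega A\nabla u\cdot\nabla\bar v+(\mathbf b\cdot\nabla u)\bar v+cu\bar v,\qquad a^*[u,v]=\overline{a[v,u]}.$$

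The corresponding differential operators are $L$ and $L^*$. Given $f,U\in L^2(\Omega)$, the whole domain problem is to minimize

$$\mathcal J=\tfrac12\|u-U\|_\Omega^2+\tfrac\beta2\|p\|_\Gamma^2\quad\text{subject to}\quad a[u,v]=[f,v]_\Omega+[p,v]_\Gamma\quad\forall v\in H^1(\Omega).\tag{2.1}$$

A *decomposition* is a splitting of $\Omega$ into two Lipschitz domains $\Omega_1,\Omega_2$ with interface $\Gamma_0$. One of them may lie in the interior of $\Omega$. As in [12], the restrictions $a_i$ of $a$ to $\Omega_i$ are assumed coercive. Hence there is $\theta<\pi/2$ with

$$|\arg a_i[u,u]|\le\theta\qquad\forall u\in H^1(\Omega_i)\setminus\{0\},\quad i=1,2.\tag{2.2}$$

We define the Péclet number by

$$\mathrm{Pe}=\frac{\operatorname{ess\,sup}|A^{-1/2}\mathbf b|}{2\sqrt{c_0}}.$$

The modulus of the drift term in $a_i[u,u]$ is at most $\mathrm{Pe}$ times the sum of the other two terms. So if $\mathrm{Pe}<1$, coercivity holds for every decomposition, with $\theta=\arcsin\mathrm{Pe}$.

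Put $V=H^1(\Omega_1)\times H^1(\Omega_2)$, $Y=L^2(\Gamma_0)^2$ and $X=L^2(\Gamma)\times Y$. An element of $V$ has a pair of traces in $Y$. Let $\Pi$ exchange the two components of $Y$. For $\lambda>0$ let $B[u,v]=\sum_ia_i[u_i,v_i]+\lambda^{-1}[u,v]_Y$. A control $w=(p,g)\in X$ determines a state $u\in V$ and a residual $r\in Y$ by

$$B[u,v]=[f,v]_\Omega+[p,v]_\Gamma+\lambda^{-1}[g,v]_Y\quad\forall v\in V,\qquad r=(I+\Pi)g-2u|_{\Gamma_0}.\tag{2.3}$$

In this notation the functional (2.10) of [12] is

$$\mathcal E=\tfrac12\|u-U\|_\Omega^2+\tfrac\beta2\|p\|_\Gamma^2+\tfrac\delta2\|g\|_Y^2+\tfrac1{4\sigma}\|r\|_Y^2,\qquad\beta,\delta,\sigma>0.$$

The method (2.35)–(2.37) of [12] is $w^{(k+1)}=w^{(k)}-\alpha\,d(w^{(k)})$, where

$$
\begin{aligned}
B[\xi,v]&=[u-U,v]_\Omega-\sigma^{-1}[r,v]_Y\qquad\forall v\in V,\\
d(w)&=\Big(\beta p+\xi|_\Gamma,\ \ \delta g+\tfrac1{2\sigma}(I+\Pi)r+\lambda^{-1}\xi|_{\Gamma_0}\Big).
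\end{aligned}\tag{2.4}
$$

For $f=0$ write $u=Tw$ and $r=Rw$. *A tilde always means that $a$ is replaced by $a^*$.* If $w'=(p',g')$, then $B[\xi,\tilde Tw']=[\xi,p']_\Gamma+\lambda^{-1}[\xi,g']_Y$. Taking $v=\tilde Tw'$ in (2.4) therefore gives

$$[d(w),w']_X=\beta[p,p']_\Gamma+\delta[g,g']_Y+[u-U,\tilde Tw']_\Omega+\tfrac1{2\sigma}[r,\tilde Rw']_Y.\tag{2.5}$$

The gradient of $\mathcal E$ is given by the same formula without tildes.

Let $H$ be the linear part of $d$. By (2.4) and the compactness of traces, $H$ is a compact perturbation of the positive definite operator $H_0=\mathrm{diag}(\beta,\ \delta+\sigma^{-1}(I+\Pi))$. We call an iteration of this type *stable* if the spectrum of its operator lies in $\{\operatorname{Re}\mu>0\}$, and *unstable* if the spectrum meets $\{\operatorname{Re}\mu<0\}$. The following criterion is standard; compare [5].

**Lemma 2.1.** *A stable iteration converges linearly from every initial guess when $\alpha$ is small. An unstable iteration diverges geometrically for every $\alpha>0$ and every initial guess outside a proper closed affine subspace.*

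PROOF: In the stable case $I-\alpha H$ has spectral radius below one for small $\alpha$. In the unstable case the Fredholm alternative gives $w'\ne0$ with $H^*w'=\bar\mu w'$ and $\operatorname{Re}\mu<0$. Each step multiplies $[\mu w^{(k)}+d(0),w']_X$ by $1-\alpha\mu$, whose modulus exceeds one. □

**2.2. Convergence for gradient drifts.** We begin with the classical symmetrization of a gradient drift.

**Theorem 2.2.** *Let $\mathbf b=A\nabla\phi$ with $\phi\in W^{1,\infty}(\Omega)$. Then the method is stable for every decomposition and all $\beta,\delta,\sigma,\lambda>0$. Its limit minimizes the functional obtained from $\mathcal E$ by inserting the weight $e^{-\phi}$ in every integral.*

PROOF: Put $\rho=e^{-\phi}$. The form $a_i[u,\rho v]=\int_{\Omega_i}\rho(A\nabla u\cdot\nabla\bar v+cu\bar v)$ is Hermitian, and so is $B[u,\rho v]$. Hence $\tilde T(\rho w')=\rho Tw'$ and $\tilde R(\rho w')=\rho Rw'$. Replacing $w'$ by $\rho w'$ in (2.5), we see that $d$ is the gradient of the weighted functional for the inner product $[w,\rho w']_X$. For this inner product $H$ is self-adjoint and bounded below by $\min(\beta,\delta)$. □

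**2.3. The whole domain iteration and the interface iteration.** The method couples two simpler iterations, which we now study separately.

The *whole domain iteration* uses no decomposition. It solves the state equation in (2.1), then $a[\xi,v]=[u-U,v]_\Omega$, and replaces $p$ by $p-\alpha(\beta p+\xi|_\Gamma)$. Let $S:L^2(\Gamma)\to L^2(\Omega)$ send $p$ to the state with $f=0$. As in (2.5), the operator of this iteration is

$$H_\Omega=\beta+\tilde S^*S.$$

Since $S$ is compact, $H_\Omega$ is invertible for all but at most countably many $\beta>0$.

**Theorem 2.3.** *Suppose that $\operatorname{div}\mathbf b=0$ in $\Omega$, $\mathbf b\cdot\mathbf n=0$ on $\Gamma$, and $\mathrm{Pe}\le1$. Then the whole domain iteration is stable for every $\beta>0$. If $\mathrm{Pe}<1$, its limit satisfies*

$$\mathcal J\le\Big(\frac{1+\mathrm{Pe}^2}{1-\mathrm{Pe}^2}\Big)^2\min\mathcal J.$$

PROOF: Let $u=Sp$, $v=\tilde Sp$ and $z=u-v$. The drift term is skew. Subtracting the two equations and testing with $z$ gives

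$$\|A^{1/2}\nabla z\|^2+c_0\|z\|^2\le|[u+v,\mathbf b\cdot\nabla z]_\Omega|\le\|A^{1/2}\nabla z\|^2+c_0\mathrm{Pe}^2\|u+v\|^2.$$

Thus $\|u-v\|\le\mathrm{Pe}\|u+v\|$. It follows that $\operatorname{Re}[u,v]_\Omega\ge0$ and $\operatorname{Re}[H_\Omega p,p]_\Gamma\ge\beta\|p\|^2$, which proves stability.

For the cost we work with real functions. Put $Wp=(Sp,\sqrt\beta\,p)$. Then $\|(W-\tilde W)p\|\le\mathrm{Pe}\|(W+\tilde W)p\|$. So the angle between $Wp$ and $\tilde Wp$ has cosine at least $\kappa=(1-\mathrm{Pe}^2)/(1+\mathrm{Pe}^2)$.

Let $\varrho$ and $\varrho_*$ be the values of $(u-U,\sqrt\beta\,p)$ at the limit and at the optimum, and let $e$ be the difference of the two controls. Then $\varrho=\varrho_*+We$, $\varrho_*\perp We$ and $\varrho\perp\tilde We$. Hence $\|We\|^2=[\varrho,We]\le\sqrt{1-\kappa^2}\,\|\varrho\|\|We\|$, and $\|\varrho_*\|^2=\|\varrho\|^2-\|We\|^2\ge\kappa^2\|\varrho\|^2$. □

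The *interface iteration* is what remains of (2.4) when $p$ is frozen and the tracking term is dropped. Put $Mg=R(0,g)$. Evaluating $B[T(0,g),\tilde T(0,g')]$ from both equations shows that $\tilde M=M^*$. By (2.5), the operator of the interface iteration is $\delta+M^2/(2\sigma)$. For symmetric problems $M$ is, up to a factor, the 2-Lagrange multiplier operator of [17].

**Lemma 2.4.** *The operators $M$ and $M^*$ are injective. If $z\ne0$ makes an angle $\varphi\in(\theta,\pi/2]$ with the real axis, then $M-z$ is invertible and*

$$\|(M-z)^{-1}\|\le\frac1{|z|\sin(\varphi-\theta)}.$$

*This also holds for complex $\mathbf b$, provided that the forms are coercive and satisfy (2.2).*

PROOF: Let $u=T(0,g)$, and let the subscripts $\pm$ denote the orthogonal projections $(I\pm\Pi)/2$. Then $(Mg)_+=2(g-u)_+$, $(Mg)_-=-2u_-$ and $[g-u,u]_Y=\lambda\sum_ia_i[u_i,u_i]$. Therefore

$$[Mg,g_+]_Y-[g_-,Mg]_Y=\tfrac12\|Mg\|^2+2\lambda\sum_ia_i[u_i,u_i].\tag{2.6}$$

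If $Mg=0$, this gives $u=0$, and then $g=0$.

Let $h=(M-z)g$ and suppose $\operatorname{Im}z>0$. The left side of (2.6) differs from $z\|g_+\|^2-\bar z\|g_-\|^2$ by at most $\|h\|\|g\|$. The function $\zeta\mapsto\operatorname{Im}(e^{-i\theta}\zeta)$ is nonpositive at the right side of (2.6), and it is at least $|z|\sin(\varphi-\theta)$ at both $z$ and $-\bar z$. Hence $|z|\sin(\varphi-\theta)\|g\|\le\|h\|$. The case $\operatorname{Im}z<0$ is symmetric. The same arguments apply to $M^*=\tilde M$, which gives surjectivity. □

By the spectral mapping theorem, the spectrum of $M^2$ lies in the closed sector $|\arg\mu|\le2\theta$. This proves the next result.

**Theorem 2.5.** *If $\theta\le\pi/4$, the interface iteration is stable for all $\delta,\sigma,\lambda>0$. In particular, it is stable for every decomposition when $\mathrm{Pe}\le1/\sqrt2$.*

Section 4.1 shows that neither $\mathrm{Pe}\le1$ in Theorem 2.3 nor $\theta\le\pi/4$ in Theorem 2.5 can be relaxed.

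**2.4. Elimination of the interface controls.** Fix $\varphi_0<\pi-2\theta$. For $\varepsilon\ne0$ with $|\arg\varepsilon|\le\varphi_0$, put $Q=\varepsilon(M^2+\varepsilon)^{-1}$. Lemma 2.4 with $z=\pm i\sqrt\varepsilon$ gives

$$\|M^jQ\|\le C|\varepsilon|^{j/2},\qquad j=0,1,2,\tag{2.7}$$

where $C$ depends only on $\theta$ and $\varphi_0$. Since $M$ has dense range, $Q\to0$ strongly as $\varepsilon\to0$.

Let $u$ and $v$ be the whole domain solutions for $a$ and $a^*$ with data $(f,p)\in L^2(\Omega)\times L^2(\Gamma)$. We call a decomposition *regular* if their fluxes $A\nabla u\cdot\mathbf n$ and $(A\nabla v+\mathbf bv)\cdot\mathbf n$ always belong to $L^2(\Gamma_0)$. Then $u$ and $v$ solve (2.3) and its transposed version with zero residual and with the Robin data

$$u+\lambda A\nabla u\cdot\mathbf n_i\qquad\text{and}\qquad v+\lambda(A\nabla v+\mathbf bv)\cdot\mathbf n_i,\tag{2.8}$$

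where $\mathbf n_i$ is the outward normal of $\Omega_i$. These data depend boundedly on $(f,p)$, by the closed graph theorem. For $f=0$ we denote them by $Ep$ and $\tilde Ep$. Regularity holds in each of the following cases.

* The coefficients are smooth near $\overline{\Gamma_0}$, and $\overline{\Gamma_0}\subset\Omega$.
* $A=I$ and $\mathbf b=0$. Indeed, on a Lipschitz domain an $H^1$ function with Laplacian in $L^2$ lies in $H^{3/2}$ if and only if its normal derivative is in $L^2$ [2, 13]. Apply this on $\Omega$ and then on $\Omega_i$.
* The decomposition is regular for zero drift, and $\mathbf b$ is Lipschitz. Indeed, $u$ and $v$ solve the drift-free problem with the respective data
$$(f-\mathbf b\cdot\nabla u,\ p)\qquad\text{and}\qquad(f+\operatorname{div}(\mathbf bv),\ p-v\,\mathbf b\cdot\mathbf n).\tag{2.9}$$

We also need a duality identity of the kind used in [19]. Let $v$ be the transposed solution with data $(f,0)$, and let $g^f$ be its Robin data, so that $2v|_{\Gamma_0}=(I+\Pi)g^f$. Evaluating $B[T(0,g),v]$ in two ways gives $2\lambda[T(0,g),f]_\Omega=[Mg,g^f]_Y$. Hence there are bounded operators $D,\tilde D:Y\to L^2(\Omega)$ with

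$$T(0,g)=DMg,\qquad\tilde T(0,g)=\tilde DM^*g.$$

**Lemma 2.6.** *Let the decomposition be regular. Put $\tau=\delta-\mu$ and $\varepsilon=2\sigma\tau$, and consider those $\mu$ for which $\tau\ne0$ and $|\arg\tau|\le\varphi_0$. For $\sigma\le\sigma_1$ there is an analytic family $\Phi(\mu)$ of operators on $L^2(\Gamma)$ such that $H-\mu$ is invertible if and only if $\Phi(\mu)$ is, and*

$$\big\|\Phi(\mu)-\big(H_\Omega-\mu+\tau\tilde E^*(I-Q)E\big)\big\|\le C_1\sqrt\sigma\,(1+|\tau|).\tag{2.10}$$

*The positive constants $\sigma_1,C_1$ depend only on $\theta$, $\varphi_0$ and bounds for $S,E,D,\tilde S,\tilde E,\tilde D$.*

PROOF: Make the invertible substitutions $w=(p,Ep+e)$ and $w'=(p',\tilde Ep'+e')$. Then $Rw=Me$ and $u:=Tw=Sp+DMe$, and similarly for $w'$. By (2.5), $H-\mu$ is equivalent to the block operator that sends $(p,e)$ to

$$\Big((\beta-\mu)p+\tau\tilde E^*(Ep+e)+\tilde S^*u,\quad\tau Ep+\tau Q^{-1}e+M\tilde D^*u\Big).$$

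Its second diagonal block is $\tau Q^{-1}(I+\tau^{-1}QM\tilde D^*DM)$. This is invertible if and only if $I+Z$ is, where $Z=\tau^{-1}DM^2Q\tilde D^*$. By (2.7), $\|Z\|\le C\sigma\le1/2$ for small $\sigma$. Let $\Phi(\mu)$ be the Schur complement of this block.

Setting the second component to zero gives

$$e=-QEp-\tau^{-1}QM\tilde D^*u,\qquad(I+Z)u=Sp-DMQEp.$$

The difference in (2.10), applied to $p$, is therefore $\tilde S^*(u-Sp)-\tilde E^*QM\tilde D^*u$. By (2.7) its norm is at most $C(\sigma+|\varepsilon|^{1/2}+|\varepsilon|)\|p\|$. □

**Theorem 2.7.** *Fix $A$, $c$, $\beta$, $\lambda$ and a decomposition that is regular for zero drift. There is $\eta>0$ such that the method is stable whenever $\|\mathbf b\|_{W^{1,\infty}}\le\eta$, $0<\delta\le1$ and $0<\sigma\le\eta$.*

PROOF: We take $\eta$ so small that $\mathrm{Pe}<1/2$, and use $\theta=\pi/6$ and $\varphi_0=\pi/2$. Let $\operatorname{Re}\mu\le0$. Since $H$ is real, we may assume $\operatorname{Im}\mu\le0$. A superscript $0$ refers to zero drift.

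By (2.9), $S,\tilde S=S^0+O(\eta)$ and $E,\tilde E=E^0+O(\eta)$, while $D,\tilde D$ stay bounded. To compare $Q$ with $Q^0$, replace $\mathbf b$ by $\zeta\mathbf b$ with $\zeta\in\mathbb C$ and $|\zeta|\,\mathrm{Pe}\le1/2$. Then $Q$ is analytic in $\zeta$, and by (2.7) it is bounded by an absolute constant. The Schwarz lemma gives $\|Q-Q^0\|\le C\,\mathrm{Pe}$ uniformly in $\varepsilon$. Thus (2.10) yields

$$\|\Phi(\mu)-F\|\le C\sqrt\eta\,(1+|\tau|),\qquad F=\beta-\mu+(S^0)^*S^0+(E^0)^*\,\tau(I-Q^0)\,E^0.$$

The operator $M^0$ is self-adjoint, and $\tau(I-Q^0)$ is the function $t\mapsto(\tau^{-1}+2\sigma t^{-2})^{-1}$ of it, with value $0$ at $t=0$. This function takes values in the closed first quadrant, which also contains $\beta-\mu$. Hence $|[Fp,p]_\Gamma|\ge|\beta-\mu|\|p\|^2$, and $\|F^{-1}\|\le|\beta-\mu|^{-1}$. Finally, $1+|\tau|\le(1+2/\beta)|\beta-\mu|$. So for small $\eta$, $\Phi(\mu)$ is invertible for all the $\mu$ considered. □

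**2.5. Nodal sets of states and adjoint solutions.** In this subsection $\mathcal O$ is a connected open set with $\overline{\mathcal O}\subset\Omega$, and the coefficients are $C^\infty$ near $\overline{\mathcal O}$. For real functions $u,v$ and $(\mathbf x,\mathbf n)\in\mathcal O\times\mathbb S^1$, put

$$k(u,v)(\mathbf x,\mathbf n)=uv+\lambda^2(A\nabla u\cdot\mathbf n)\big((A\nabla v+\mathbf bv)\cdot\mathbf n\big).$$

This is half the pointwise product of the two pairs of Robin data (2.8). Choosing $\mathbf n\perp A\nabla u$ shows that $uv$ is always among its values at $\mathbf x$.

If $\mathbf b=A\nabla\phi$ and $Lu=0$, then $v=e^{-\phi}u$ satisfies $L^*v=0$ and $k(u,v)\ge0$. For other drifts we shall find states that have no such partner. We use the strong unique continuation property, which holds in the plane for $L$ and $L^*$ with bounded measurable coefficients [1].

Let $u$ be a real solution of $Lu=0$ in $\mathcal O$ with $u(\mathbf x_0)=0$. We say that $u$ is *obstructed at* $\mathbf x_0$ if one of the following holds.

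(i) $\nabla u(\mathbf x_0)=0$, $\nabla^2u(\mathbf x_0)\ne0$ and $\mathrm{curl}(A^{-1}\mathbf b)(\mathbf x_0)\ne0$.

(ii) $\mathbf x_0$ lies on a Jordan curve $\gamma\subset\mathcal O$ on which $u=0$ and $\nabla u\ne0$, and
$$\lambda\Big|\oint_\gamma A^{-1}\mathbf b\cdot d\mathbf x\Big|>2|\gamma|\max_\gamma\|A^{-1}\|.$$

The next proof divides one solution by another with the same zeros, as is done for harmonic functions in [16].

**Lemma 2.8.** *Let $u$ be obstructed at $\mathbf x_0$. Let $v$ be a real solution of $L^*v=0$ in a connected neighborhood of $\mathbf x_0$ in case (i), or of $\gamma$ in case (ii). If $k(u,v)\ge0$ there, then $v=0$.*

PROOF: Suppose $v\ne0$. In both cases $uv\ge0$.

*Case (i).* The equation gives $A:\nabla^2u=0$ at $\mathbf x_0$, so $\mathbf x_0$ is a nondegenerate saddle. By the Morse lemma there are coordinates centered at $\mathbf x_0$ in which $u=xy$. The form $a$ keeps its shape in these coordinates, and $A^{-1}\mathbf b$ transforms as a one-form, so its curl at the origin is still nonzero. The equation at the origin now reads $A_{12}(0)=0$.

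Since $uv\ge0$, $v$ vanishes on both axes. So $v=\rho u$ near the origin, with $\rho\ge0$ smooth. If $\rho(0)=0$, then by unique continuation $v$ has a first nonzero homogeneous Taylor polynomial $P$, of degree at least three. It satisfies $A(0):\nabla^2P=0$ and hence changes sign at least six times around the origin. This contradicts $xyP\ge0$. Therefore $\rho(0)>0$.

Put $\mathbf j=A\nabla\rho+\mathbf b\rho$. Then $u^2\mathbf j=u(A\nabla v+\mathbf bv)-vA\nabla u$ has divergence $vLu-uL^*v=0$. Dividing by $u$ gives

$$2yj_1+2xj_2+xy\operatorname{div}\mathbf j=0.$$

So $j_1=0$ on $\{x=0\}$ and $j_2=0$ on $\{y=0\}$. Thus $\mathbf j$ vanishes at the origin and has a diagonal Jacobian there. As $A(0)$ is diagonal, the same is true of $\rho^{-1}A^{-1}\mathbf j=\nabla\log\rho+A^{-1}\mathbf b$. The curl of $A^{-1}\mathbf b$ therefore vanishes at the origin, a contradiction.

*Case (ii).* Again $v=\rho u$ near $\gamma$ with $\rho\ge0$ smooth. Unique continuation, the strong maximum principle and the Hopf lemma give $\rho>0$ on $\gamma$. With $\mathbf j$ as above and $q=A\nabla u\cdot\mathbf n$,

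$$k(u,v)=\rho u^2+\lambda^2q(\rho q+u\,\mathbf j\cdot\mathbf n).$$

At a point of $\gamma$, let $\mathbf n_0$ be a unit vector orthogonal to $A\nabla u$. Approach this point from outside $\gamma$, with $\mathbf n\to\mathbf n_0$ chosen so that $q=\pm u/\lambda$. After division by $u^2$ we obtain $2\rho\pm\lambda\,\mathbf j\cdot\mathbf n_0\ge0$, that is,

$$|(\nabla\log\rho+A^{-1}\mathbf b)\cdot A\mathbf n_0|\le2/\lambda.$$

The vector $A\mathbf n_0$ is tangent to $\gamma$ and has length at least $\|A^{-1}\|^{-1}$. Integration around $\gamma$ contradicts (ii). □

We now dualize this statement. The argument is related to the description of $P$-matrices by sign reversal [6].

**Lemma 2.9.** *Let $u$ be obstructed at $\mathbf x_0$, and let $\ell$ be a real distribution supported at $\mathbf x_0$. There is a finite nonnegative measure $\nu$ with compact support in $\mathcal O\times\mathbb S^1$ such that*

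$$\ell(v)+\int k(u,v)\,d\nu=0$$

*for every real solution of $L^*v=0$ in $\mathcal O$.*

PROOF: *Step 1.* We choose a smooth function $s\ge0$, defined near $\mathbf x_0$ or near $\gamma$, such that

$$|A\nabla s\cdot\nabla u|\le C|u|.\tag{2.11}$$

In case (ii) take $s=u^2$. In case (i) take, in the Morse coordinates,

$$s=x^2+y^2-2xy\Big(\frac{A_{12}}{A_{22}}(x,0)+\frac{A_{12}}{A_{11}}(0,y)\Big).$$

Since $A_{12}(0)=0$, this function has a nondegenerate minimum at the origin, and $A\nabla s\cdot\nabla u$ vanishes on both axes. This gives (2.11).

Multiply $s$ by a large constant. Then the sets $\mathcal N_t=\{s<t\}$, $1\le t\le3$, are connected neighborhoods of $\mathbf x_0$ or $\gamma$ with compact closure in $\mathcal O$, and $\nabla s\ne0$ on $\{1\le s\le3\}$. Moreover, $|u|^{-1/2}$ is integrable on $\mathcal N_3$.

*Step 2.* Let $m\ge3$ be an integer. By (2.11),

$$-L\big((3-s)_+^mu\big)=\omega u,\qquad\omega=m(3-s)_+^{m-2}\big((m-1)A\nabla s\cdot\nabla s+O(1)\big),$$

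where $O(1)$ is bounded independently of $m$. Fix $m$ so large that the last factor is at least one on $\{1\le s\le3\}$. Since $L^*v=0$, we have $\int\omega uv=0$. Write $|uv|=2(uv)_+-uv$ on $\mathcal N_3\setminus\mathcal N_1$ and integrate against $\omega$. This gives

$$\|uv\|_{L^1(\mathcal N_2)}\le C\big(\|uv\|_{L^1(\mathcal N_1)}+\Lambda(v)\big),\qquad\Lambda(v):=\max_{\overline{\mathcal N_3}\times\mathbb S^1}k(u,v)_+.\tag{2.12}$$

*Step 3.* Hölder's inequality gives $\int|v|^{1/3}\le(\int|uv|)^{1/3}(\int|u|^{-1/2})^{2/3}$. The local maximum principle holds with any positive exponent [8, Theorem 9.20]. Together with the interior Schauder estimates, it shows that $\|uv\|_{L^1(\mathcal N_t)}$ controls every derivative of $v$ on compact subsets of $\mathcal N_t$.

We claim that $\|uv\|_{L^1(\mathcal N_1)}\le C\Lambda(v)$. If not, there are solutions $v_n$ with $\|uv_n\|_{L^1(\mathcal N_1)}=1$ and $\Lambda(v_n)\to0$. By (2.12), a subsequence converges smoothly on compact subsets of $\mathcal N_2$ to a solution $v\ne0$ with $k(u,-v)\ge0$. This contradicts Lemma 2.8. The claim follows, and with it $|\ell(v)|\le C\Lambda(v)$.

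*Step 4.* The map $k(u,v)\mapsto-\ell(v)$ is therefore a well defined linear functional on a subspace of $C(\overline{\mathcal N_3}\times\mathbb S^1)$. It is dominated by the sublinear functional $\psi\mapsto C\max\psi_+$. A dominated Hahn–Banach extension is nonpositive on nonpositive functions, so it is given by a nonnegative measure $\nu$. □

Define real operators $K(\mathbf x,\mathbf n)$ on $L^2(\Gamma)$ by

$$[K(\mathbf x,\mathbf n)p,q]_\Gamma=k(Sp,\tilde Sq)(\mathbf x,\mathbf n)\qquad\text{for real }p,q.$$

They have rank at most two and are even in $\mathbf n$. By interior regularity they are norm continuous on $\overline{\mathcal O}\times\mathbb S^1$. Hence $K_\nu=\int K\,d\nu$ is compact. We consider two hypotheses.

**(V)** $\mathrm{curl}(A^{-1}\mathbf b)\ne0$ at some point of $\mathcal O$, and $\lambda>0$ is arbitrary.

**(C)** $\mathrm{curl}(A^{-1}\mathbf b)=0$ in $\mathcal O$, the circulation of $A^{-1}\mathbf b$ is nonzero on a smooth Jordan curve in $\mathcal O$ that surrounds a point outside $\overline\Omega$, and $\lambda$ is sufficiently large (depending on the coefficients, the domains and $\beta$).

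**Lemma 2.10.** *Let $H_\Omega$ be invertible, and assume (V) or (C). Then $H_\Omega+K_\nu$ has a nontrivial kernel for some finite nonnegative measure $\nu$ with compact support in $\mathcal O\times\mathbb S^1$.*

PROOF: All functions in this proof are real. Given $\mathbf x_0\in\mathcal O$, let $\mathcal P$ be the space of those $p$ for which

$$[H_\Omega p,q]_\Gamma=\ell(\tilde Sq)\qquad\forall q\in L^2(\Gamma)$$

with some distribution $\ell$ supported at $\mathbf x_0$. If $\tilde Sq$ vanishes to infinite order at $\mathbf x_0$, then $q=0$. Hence $H_\Omega\mathcal P$, and with it $\mathcal P$, is dense in $L^2(\Gamma)$. By Lemma 2.9, it suffices to find $\mathbf x_0$ and $p\in\mathcal P$ such that $Sp$ is obstructed at $\mathbf x_0$.

We use the Runge argument of Lax [14]. Let $\mathcal D\Subset\mathcal O$ be a smooth domain such that each component of $\mathbb R^2\setminus\overline{\mathcal D}$ contains a point outside $\overline\Omega$. Suppose that $F\in L^2(\mathcal D)$ is orthogonal to all $Sp$. The transposed solution $z$ with data $(F,0)$ then has zero trace on $\Gamma$. After the coefficients are extended, the extension of $z$ by zero solves $L^*z=0$ outside $\overline{\mathcal D}$, and so it vanishes there. Thus $z\in H^1_0(\mathcal D)$, and $F$ is orthogonal to all $H^1$ solutions of $Lu=0$ in $\mathcal D$. Consequently $S\mathcal P$ approximates each such solution in $L^2(\mathcal D)$, and hence smoothly on compact subsets.

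Under (V), let $\mathbf x_0$ be a point of nonzero curl, and let $\mathcal D$ be a small disc centered there. Solve $Lu=0$ in $\mathcal D$, taking as Dirichlet data five independent homogeneous polynomials in $\mathbf x-\mathbf x_0$ of degree at most two that are annihilated by $A(\mathbf x_0):\nabla^2$. After rescaling, the Schauder estimates show that the solutions are $C^2$-close to these polynomials. So the 2-jets of $S\mathcal P$ at $\mathbf x_0$ form a space of dimension at least five. Some nonzero jet in it has zero value and zero gradient, which is (i).

Under (C), let $\mathcal D$ be a thin annulus around the given curve. Let $u_+>0$ be the solution with boundary value $1$, and let $u_-$ be the solution with values $1$ and $-1$ on the two boundary curves. Choose a regular value $t\in(-1,1)$ of $u_-/u_+$. The zero set of $u_--tu_+$ separates the two boundary curves, so it contains a regular Jordan curve homotopic to the given one. Choose $\mathbf x_0$ on it.

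Approximate $u_--tu_+$ near this curve by $Sp$ with $p\in\mathcal P$. Subtracting a small multiple of an approximation to $u_+$, we may arrange that $(Sp)(\mathbf x_0)=0$. By the implicit function theorem, $Sp$ has a regular nodal loop through $\mathbf x_0$, and its circulation is nonzero. Nothing in this construction depends on $\lambda$, so (ii) holds for large $\lambda$. □

**2.6. Divergence of the method.** It remains to realize the measure $\nu$ by an interface.

**Theorem 2.11.** *Let $\mathrm{Pe}<1$, let $\mathcal O$ be as in Section 2.5, and let $\beta>0$ be such that $H_\Omega$ is invertible. Assume (V) or (C). Take any regular decomposition whose interface meets $\mathcal O$ and is polygonal there. Then the interface can be changed inside $\mathcal O$, remaining polygonal there, so that the method is unstable for all sufficiently small $\delta,\sigma>0$.*

PROOF: *Step 1.* Take $\nu$ from Lemma 2.10, and put $\Psi(t)=H_\Omega+tK_\nu$. Then $\Psi(1)p_0=0$ for some $p_0\ne0$. Since $\Psi(0)$ is invertible and $K_\nu$ is compact, the points where $\Psi$ is singular are isolated. Put $\theta=\arcsin\mathrm{Pe}$ and $\varphi_0=\pi/2-\theta$. Choose a closed disc $\Delta$ centered at $1$, of radius at most $1/2$ and contained in $\{|\arg t|<\varphi_0\}$, such that $\|\Psi(t)^{-1}\|\le C_0$ on $\partial\Delta$. By the continuity of $K$, there is a finite sum with

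$$\Big\|K_\nu-\sum_jm_jK(\mathbf x_j,\mathbf e_j)\Big\|\le\frac1{10C_0},\tag{2.13}$$

where $m_j>0$, $\mathbf e_j\in\mathbb S^1$, and the $\mathbf x_j\in\mathcal O$ are distinct points off the interface.

*Step 2.* Join the points $\mathbf x_j$ to the interface by disjoint polygonal paths in $\mathcal O$ that meet it only at their ends. Push a thin polygonal finger of the interface along each path, so that $\mathbf x_j$ becomes an interior point of an edge parallel to $\mathbf e_j$. For a large integer $N$, replace the piece of this edge of length $1/N$ around $\mathbf x_j$ by a comb with $\lfloor m_jN^2/4\rfloor$ rectangular teeth of height $1/N$.

The sides of these teeth have normal $\pm\mathbf e_j$ and total length $m_jN/2+o(1)$. The rest of the interface has bounded length. The new decomposition is regular, because it was changed only where the coefficients are smooth.

Write $E=E_{\rm out}+E_{\rm in}$ for the parts of $E$ on $\Gamma_0\setminus\mathcal O$ and $\Gamma_0\cap\mathcal O$, and do the same for $\tilde E$. The outer parts do not depend on $N$. The inner parts are compact and have norm $O(\sqrt N)$. By (2.8), as $N\to\infty$,

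$$\frac1N\tilde E^*E=\frac1N\tilde E_{\rm out}^*E_{\rm out}+\frac2N\int_{\Gamma_0\cap\mathcal O}K(\mathbf x,\mathbf n)\,d\Gamma\ \longrightarrow\ \sum_jm_jK(\mathbf x_j,\mathbf e_j)\tag{2.14}$$

in norm.

*Step 3.* Let $0<\delta<1/(2N)$, and put $\mu=\delta-t/N$ for $t\in\Delta$. Then $\operatorname{Re}\mu<0$, $|\mu|\le2/N$ and $\tau=t/N$. By Lemma 2.6,

$$\Phi(\mu)-\Psi(t)=-\mu+t\Big(\frac1N\tilde E^*E-K_\nu\Big)-\frac tN\tilde E^*QE_{\rm out}-\frac tN\tilde E^*QE_{\rm in}+O(C_1\sqrt\sigma).$$

The bound for $Q$ in (2.7) does not depend on the interface, so the third term is $O(N^{-1/2})$ uniformly in $\sigma$. By (2.13) and (2.14), we can fix $N$ so that the first three terms have total norm at most $1/(5C_0)$.

With $N$ fixed, the last two terms tend to zero in norm as $\sigma\to0$, because $Q\to0$ strongly and $E_{\rm in}$ is compact. The convergence is uniform in $t$ and $\delta$. Hence there is $\sigma_0>0$ such that

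$$\|\Phi(\delta-t/N)-\Psi(t)\|\le\frac1{3C_0}\qquad\text{for }t\in\Delta,\quad\delta<\frac1{2N},\quad\sigma<\sigma_0.$$

*Step 4.* On $\partial\Delta$ we now have $\|\Phi(\delta-t/N)^{-1}\|\le3C_0/2$. If $\Phi(\delta-t/N)$ were invertible for all $t\in\Delta$, the maximum principle would give the same bound at $t=1$. Then

$$\|p_0\|\le\tfrac32C_0\,\|\Phi(\delta-1/N)p_0\|\le\tfrac12\|p_0\|,$$

which is false. By Lemma 2.6, $H-\mu$ is not invertible for some $\mu$ with $\operatorname{Re}\mu<0$. □

We can now answer the question of the introduction.

**Theorem 2.12.** *Let $\mathrm{Pe}<1$, and let the coefficients be $C^\infty$ in $\Omega$. The following statements are equivalent.*

1. *$\mathbf b=A\nabla\phi$ for some $\phi\in W^{1,\infty}(\Omega)$.*
2. *For every decomposition and all $\beta,\delta,\sigma,\lambda>0$, there is a step size $\alpha>0$ for which the method converges from every initial guess.*

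PROOF: Statement 1 implies statement 2 by Theorem 2.2 and Lemma 2.1.

Suppose that statement 1 fails. If $\mathrm{curl}(A^{-1}\mathbf b)$ does not vanish identically, then (V) holds in a small disc $\mathcal O$. Otherwise $A^{-1}\mathbf b$ is closed but not exact, so it has nonzero circulation on some smooth Jordan curve in $\Omega$. By Stokes' theorem the interior of this curve is not contained in $\Omega$. Since $\Omega$ is Lipschitz, the interior contains a point outside $\overline\Omega$. Thus (C) holds, for large $\lambda$, in a neighborhood $\mathcal O$ of the curve.

Choose $\beta$ with $H_\Omega$ invertible, and let $\Omega_1$ be a small triangle in $\mathcal O$. Theorem 2.11 and Lemma 2.1 show that statement 2 fails. □

**Remark 2.13.** The unstable interface is long, and the proof gives no bound on its length. We do not know whether Theorem 2.12 holds for merely measurable coefficients.

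## 3. The finite element version

Let $\Omega$, $\Omega_1$ and $\Omega_2$ be polygons. As in [12], take conforming finite element spaces on shape regular triangulations of $\Omega$ that resolve $\Gamma_0$, and let $X^h\subset X$ consist of the traces of their restrictions to the subdomains. The discrete method starts in $X^h$ and replaces the two boundary value problems in (2.3) and (2.4) by their Galerkin approximations.

**Theorem 3.1.** *Fix the decomposition and the parameters. If the continuous method is stable, or unstable, then so is the discrete method for all sufficiently small $h$.*

PROOF: Define $H^h$ on all of $X$ by (2.3) and (2.4) with Galerkin solves and $f=U=0$. The $L^2$ data embed compactly in the dual of $V$. By Céa's lemma, the Galerkin solution operators therefore converge in norm on these data, and $\|H^h-H\|\to0$.

The space $X^h$ is invariant under $H_0$ and contains the range of $H^h-H_0$. Hence $H^h$ and its restriction to $X^h$, which is the operator of the discrete method, have the same spectrum outside $\{\beta,\delta,\delta+2/\sigma\}$. Stability follows from the upper semicontinuity of the spectrum. Instability follows because a spectral point of $H$ in the left half-plane is an isolated eigenvalue of finite multiplicity, and so persists under small perturbations. □

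## 4. Examples

**4.1. Sharpness of the thresholds.** Let $t=|\mathbf x|^2/2$ and let $\vartheta$ be the polar angle, so that $d\mathbf x=dt\,d\vartheta$. On the annulus $\Omega=\{|t-\frac12|<\eta\}$, with the unit circle as interface, take

$$a[u,v]=\int_\Omega u_t\bar v_t+u_\vartheta\bar v_\vartheta+2Pu_\vartheta\bar v+u\bar v\ dt\,d\vartheta,\qquad P>0.$$

The drift is a rigid rotation, $\mathrm{Pe}=P$, and (2.2) holds with $\theta=\arctan P$. Put $\kappa^2=2+2Pi$, so that $\operatorname{Re}\kappa^4=4(1-P^2)$.

Controls $p_\pm e^{i\vartheta}$ on the two boundary circles produce the state $\hat u(t)e^{i\vartheta}$, where $\hat u''=\kappa^2\hat u$ and $\pm\hat u'(\frac12\pm\eta)=\sqrt{1\pm2\eta}\,p_\pm$. As $\eta\to0$, the state and the multiplier satisfy

$$\hat u=\frac{p_++p_-}{2\eta\kappa^2}+O(|p|),\qquad\hat\xi=\frac{p_++p_-}{2\eta\kappa^4}+O(|p|).$$

So $H_\Omega$ has an eigenvalue $(\eta\kappa^4)^{-1}+O(1)$. For every $P>1$ and every $\beta$, the whole domain iteration is unstable on a thin enough annulus.

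Likewise, $g=(e^{i\vartheta},e^{i\vartheta})$ is an eigenvector of $M$ with eigenvalue

$$2-\frac2{1+\lambda\kappa\tanh\kappa\eta}=2\lambda\kappa^2\eta+O(\eta^2).$$

Its square has negative real part when $P>1$ and $\eta$ is small. The interface iteration is then unstable for small $\delta\sigma$. Letting $P$ decrease to $1$ shows that the bounds $\mathrm{Pe}\le1$ and $\theta\le\pi/4$ are sharp.

**4.2. The rectangle with drift.** The test problem of [12] has $\Omega=(0,2)\times(0,1)$, $A=I$, $c=\beta=\lambda=1$ and the interface $x=1$. We add a drift to it.

First let $\mathbf b=(1,0)$. The method is stable by Theorem 2.2, but its limit need not minimize $\mathcal E$. Take $f=0$ and $U=L^*\zeta$, where $\zeta\in C_c^\infty(\Omega_1)$ is nonnegative and nonzero. Then $U$ is orthogonal to all states, so the minimizer of $\mathcal E$ is $w=0$. However, $v=e^{y-x}$ satisfies $L^*v=0$ and $[U,v]_\Omega=-2[\zeta,v]_\Omega\ne0$. By (2.5), $d(0)\ne0$.

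Next let $\mathbf b=\omega(\psi_y,-\psi_x)$, where $\psi=\sin(\pi x/2)\sin\pi y$ and $0<|\omega|\le\sqrt2/\pi$. Then $\mathrm{Pe}\le1/\sqrt2$. By Theorems 2.3 and 2.5, the whole domain iteration is stable, and so is the interface iteration for every decomposition. By Theorem 2.7, the full method is stable on the straight interface when $\omega$, $\delta$ and $\sigma$ are small.

On the other hand, $\mathrm{curl}\,\mathbf b\ne0$ at $(1,\frac12)$. By Theorem 2.11, for each such $\omega$ a change of the interface in an arbitrarily small disc around this point makes the full method unstable for all small $\delta$ and $\sigma$. By Theorem 3.1, the instability persists on all sufficiently fine meshes.
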